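\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{The Price of Truncation Among Adaptive Binary Linear Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
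Cung, Girish and Telatar showed that $k$ parities fixed in advance are never
more informative than $k$ coordinates for testing oppositely monotone
hypotheses, such as the value of a unate function at a uniform input. We ask
what happens when both parities and coordinates are chosen adaptively. Two
rounds already produce a polynomial gap: there is a monotone function whose
value can be tested from $k$ parities with vanishing type-I and type-II errors,
while $\Omega(k^{3/2}/\log k)$ adaptively chosen coordinates are needed. The
exponent $3/2$ is exact for one-pass sketches, which may have any number of
rounds but use each coordinate in only one of them: every such sketch is
simulated, up to constant error, by $O(k^{3/2}\log k)$ coordinates. For
unrestricted sketches the exponent lies between $3/2$ and $2$. If only the
overall error probability in evaluating a unate function counts, one-pass
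sketches gain at most a constant factor, while unrestricted ones can gain an
unbounded factor.
\end{abstract}

\tableofcontents

\section{Introduction}

A binary linear sketch records $k$ parities of a binary vector, and the simplest
such sketch, \emph{truncation}, records $k$ of the coordinates. Cung, Girish and
Telatar~\cite{CGT} identified a broad class of inference problems in which
nothing beats truncation. If the probability of an input increases with each
coordinate under one hypothesis and decreases under the other, then every sketch
is Blackwell-dominated by a truncation of the same size. The main example is the
hypothesis $f(Z)$, for a unate function $f$ and a uniform input $Z$.

Their theorem concerns measurements fixed in advance. An observer can often
choose each measurement after seeing the earlier ones. A sketch then becomes a
parity decision tree, and a truncation becomes an ordinary decision tree. This
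suggests the question that we study.
\begin{quote}
\emph{For monotone hypotheses, how many adaptively chosen coordinates are $k$
adaptively chosen parities worth?}
\end{quote}

The answer is not exactly $k$, since two adaptive parities compute the majority
of three bits~\cite{BTW}. The known examples, however, point to a constant
factor. Chistopolskaya and Podolskii~\cite{CP} showed that deterministic parity
trees save only $O(\log n)$ queries for majority on $n$ bits, and a factor of
about two for recursive majority. Blais, Tan and Wan~\cite{BTW} showed that the
degree-one Fourier coefficients of a depth-$k$ parity tree sum to $O(\sqrt k)$,
just as for ordinary trees. We know of no earlier super-constant gap for a
monotone function on uniform inputs, or for oppositely monotone hypotheses. We
show that the gap is in fact polynomial.

\subsection{Results}

Call an adaptive sketch \emph{one-pass} if, in each round, it picks a new batch
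of coordinates and applies an arbitrary linear sketch to that batch. This
describes, for example, a referee who polls data holders in an adaptive order,
each at most once. The class contains all the sketches of~\cite{CGT} and all
decision trees.

\begin{itemize}[leftmargin=2em]
\item[(i)] \textbf{A polynomial gap.} There is a monotone $f$ such that a
two-round one-pass sketch with $3k$ measurements tests $f(Z)$ with vanishing
errors of both types. With $ck^{3/2}/\log k$ adaptively chosen coordinates, the
two error probabilities sum to at least $0.97$ (Theorem~\ref{thm:lower}).

\item[(ii)] \textbf{The exponent is $3/2$ for one-pass sketches.} Every one-pass
sketch with $k$ measurements is dominated, up to error $\eps$, by an adaptive
truncation of size $O(\eps^{-2}k^{3/2}\log(k/\eps))$
(Theorem~\ref{thm:onepass}). As in~\cite{CGT}, the truncation does not depend on
the hypotheses.

\item[(iii)] \textbf{The gap is never more than quadratic.} For each oppositely
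monotone pair, a single adaptive truncation of size $\lceil k^2/(2\eps^2)\rceil$
dominates all adaptive sketches with $k$ measurements, up to error $\eps$
(Theorem~\ref{thm:quad}).

\item[(iv)] \textbf{Overall error probability.} For evaluating a unate function
at a uniform input, $O(k/\eps^2)$ coordinates come within $\eps$ of any one-pass
sketch. For unrestricted sketches no constant factor suffices
(Theorem~\ref{thm:eval}).
\end{itemize}

\subsection{Technical overview}

Monotonicity allows the parity of a block of $m$ bits to have bias $\pm\beta$
only if each bit of the block has bias at least $\beta$. The bits thus reveal
that the parity may be biased, but the \emph{sign} of its bias stays hidden
until the whole block is read. In Section~\ref{sec:lower} we give hidden signs
to a few of $k$ blocks. A large table of cells is then marked at every address
that correlates with these signs. The $k$ block parities form such an address.
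A decision tree can find one only by reading many blocks in full, and the biases
of the bits remain undetectable for $m$ up to about $\sqrt k/\log k$. The table
resembles a cheat sheet~\cite{ABK}, except that a whole ball of addresses is
marked.

For the simulation in Section~\ref{sec:onepass}, we read a few coordinates of
each batch, so that what remains of the matrix has $m$ disjoint information
sets. We then replace the remaining parities by coin tosses. An entropy
inequality shows that this is harmless unless the coordinates are biased, either
on average or on the support of some combination of the parities. Both kinds of
bias can be detected by sampling coordinates, and either one reveals the
hypothesis. The argument uses a counting bound from code
sparsification~\cite{KPS}, and conditioning on random coordinates as
in~\cite{Mon,RT}.

The quadratic bound in Section~\ref{sec:quad} combines known ideas. These are
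the OSSS inequality~\cite{OSSS}, whose extension to parity trees is noted
in~\cite{OSTWZ}, and the analysis of greedy trees for monotone functions by
Blanc, Lange and Tan~\cite{BLT}.

\subsection{Open problems and future directions}

We do not determine the exponent for unrestricted sketches. It lies in
$[3/2,2]$, and we expect it to be $3/2$. The obstacle is that conditioning on a
parity destroys monotonicity in the coordinates it involves, which matters once
they are used again.

For the overall error probability, the ratio in Theorem~\ref{thm:eval}(ii) grows
very slowly, and our only general upper bound is the quadratic one. Do
$k\,\mathrm{polylog}(k)$ coordinates suffice? Finally, our examples have at
least exponentially many coordinates. Is there a polynomial gap when
$n=\mathrm{poly}(k)$?

\section{Preliminaries}

We write bits as $\pm1$, so a parity is a product of coordinates. For a binary
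matrix $A$, the vector $Az$ lists the parities given by its rows. If $A$ has
full row rank $r$, an \emph{information set} is a set of $r$ linearly
independent columns. We identify a binary word $c$ with its support, and $|c|$
is its weight. The uniform distribution is $\mu$. Entropies are in nats, and
distances between distributions are in total variation.

\begin{definition}[Opposite monotonicity]
A distribution $P$ on $\{\pm1\}^n$ is \emph{increasing} if $P(z)$ is
non-decreasing in every coordinate, and \emph{decreasing} if it is
non-increasing. The pair $(P^0,P^1)$ is \emph{oppositely monotone} if $P^0$ is
decreasing and $P^1$ is increasing.
\end{definition}

If $f$ is monotone and $Z$ is uniform, the laws of $Z$ given $f(Z)=0$ and given
$f(Z)=1$ form such a pair. A \emph{unate} function is one that becomes monotone
after some inputs are negated, so it needs no separate treatment. Mixtures and
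marginals of increasing distributions are increasing. If $Z$ has an increasing
law, then so does $Z_{B^c}$ given any event determined by $Z_B$. In particular,
$\E[Z_i\mid Z_{-i}]\ge0$.

\begin{definition}[Adaptive sketches and truncations]
An \emph{adaptive sketch} with $k$ measurements observes at most $k$ parities,
each chosen as a function of the earlier outcomes. It is \emph{one-pass} if it
proceeds in rounds of the following form. In round $t$, the earlier outcomes
determine a batch $B_t\subseteq[n]$, disjoint from $B_1,\dots,B_{t-1}$, and a
matrix $A_t$ with $k_t\ge1$ rows, and the sketch observes $A_tZ_{B_t}$. On every
input, $\sum_tk_t\le k$.

An \emph{adaptive truncation} of size $D$ reads at most $D$ adaptively chosen
coordinates. It may toss coins, which form part of its transcript.
\end{definition}

\begin{definition}[Approximate dominance]
Let $\err_\pi(T)$ be the least probability of error in guessing the hypothesis
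from the transcript of $T$, under the prior $\pi=(\pi_0,\pi_1)$. We write
$T'\succeq_\eps T$ if $\err_\pi(T')\le\err_\pi(T)+\eps$ for every $\pi$.
\end{definition}

For $\eps=0$ this is Blackwell's order~\cite{Bla}. For $Y\in\{\pm1\}^r$, let
$\Delta(Y)=r\ln2-H(Y)$ be the divergence of its law from uniform. Mutual
information is written $\MI$. We use $\Delta(Y\mid\cF)$ and $\MI(X;Y\mid\cF)$
for the \emph{random variables} computed from the conditional law given $\cF$,
and write their expectations explicitly. We need two known results.

\begin{fact}[{\cite[Proposition 3]{CGT}}]\label{fact:cgt}
Let $U,V\in\{\pm1\}^r$ have joint law $P^h$ under hypothesis $h$. Suppose that,
for each $v$, $P^1(u,v)$ is non-decreasing and $P^0(u,v)$ is non-increasing in
$u$. Then $U$ Blackwell-dominates the coordinatewise product $UV$.
\end{fact}

\begin{fact}[Base packing~\cite{Edm}]\label{fact:edmonds}
A finite family $W$ of vectors in $\F_2^r$ contains $m$ disjoint bases of
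$\F_2^r$ if and only if $|W\setminus X|\ge m(r-\rank X)$ for all $X\subseteq W$.
\end{fact}

\section{A polynomial gap in two rounds}\label{sec:lower}

\begin{theorem}[Separation]\label{thm:lower}
For all sufficiently large $k$, there are a monotone Boolean function $f$ and an
integer $D=\Omega(k^{3/2}/\log k)$ with the following properties. Let $P^h$ be
the law of a uniform input conditioned on $f=h$.
\begin{itemize}
\item[(i)] A two-round one-pass sketch with $3k$ measurements tests $P^0$
against $P^1$ with both error probabilities $O(1/\log k)$.
\item[(ii)] For every adaptive truncation of size $D$, the laws of the
transcript under $P^0$ and $P^1$ are within distance $0.03$.
\end{itemize}
\end{theorem}

We first construct an increasing distribution that behaves in this way against
$\mu$, and then turn it into a function. Set
\[
q=\frac1{100\sqrt k},\qquad s=qk,\qquad
m=\Big\lfloor\frac{s}{128\ln k}\Big\rfloor,\qquad
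\beta=\frac1{\sqrt m},\qquad D=\lfloor10^{-7}km\rfloor,
\]
so that $s\beta^2\ge128\ln k$. An input $z=(x,w)$ consists of \emph{blocks}
$x_1,\dots,x_k\in\{\pm1\}^m$ and of one \emph{cell} $w_v\in\{\pm1\}^{2k}$ for
each $v\in\{\pm1\}^k$. Let $y_b$ be the parity of the block $x_b$. The
distribution $P$ is generated along with a hidden vector $\theta\in\{0,\pm1\}^k$.
\begin{enumerate}
\item Independently for each $b$, the block is \emph{active} with probability
$q$. An inactive block is uniform and has $\theta_b=0$. An active block has
independent bits of mean $\beta$, and $\theta_b$ is a random sign with
$\E[\theta_b\mid x_b]=\beta y_b$.
\item The cell $v$ is \emph{marked} if $\langle v,\theta\rangle\ge s\beta/2$.
Marked cells are all ones. The other cells are uniform and independent.
\end{enumerate}
The sketch measures $y=(y_1,\dots,y_k)$ in its first round. In its second round
it reads the cell $w_y$, and it \emph{accepts} if that cell is all ones.

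\begin{proposition}\label{prop:dist}
For large $k$, the distribution $P$ is increasing. The sketch accepts with
probability $4^{-k}$ under $\mu$ and with probability $1-O(1/\log k)$ under $P$.
The transcripts of any adaptive truncation of size $D$ under $P$ and $\mu$ are
within distance $0.02$.
\end{proposition}

\begin{proof}
\textbf{Monotonicity.} Given $\theta$, the blocks and cells are independent.
Cells and inactive blocks clearly have increasing laws. An active block has
density proportional to
\[
\Lambda(x_b)\,(1+\beta\theta_by_b),\qquad\text{where }
\Lambda(x_b)=\prod_{i=1}^m(1+\beta x_{b,i}).
\]
Raising one bit multiplies the first factor by $(1+\beta)/(1-\beta)$ and the
second by at least the reciprocal of this. So $P$ is a mixture of increasing
distributions.

\textbf{The sketch.} The claim for $\mu$ is immediate. Under $P$, the sum
$\langle y,\theta\rangle$ has mean $s\beta$ and variance at most $s$. By
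Chebyshev's inequality, the cell $y$ is unmarked with probability at most
$4/(s\beta^2)=O(1/\log k)$.

\textbf{Truncations.} We may assume that the truncation is deterministic. Let
$P'$ generate $(x,\theta)$ as above, but leave all cells uniform and independent
of $(x,\theta)$. Under $P'$ each block has density $1-q+q\Lambda$, and
$\E_\mu\Lambda^2=(1+\beta^2)^m\le e$. Bounding divergence by $\chi^2$ in each
block gives $\KL(P'\|\mu)\le kq^2(e-1)$. By Pinsker's inequality, $P'$ is within
distance $0.01$ of $\mu$.

A sample of $P$ is obtained from a sample of $P'$ by overwriting the marked
cells. It therefore suffices to show that, under $P'$, the truncation touches a
marked cell with probability at most $0.01$.

Let $\cA$ be the set of active blocks, and $\cB$ the set of blocks that are read
in full, so that $|\cB|\le10^{-7}k$. The posterior probability
$a_b=P'(b\in\cA\mid x,w)$ equals $q\Lambda/(1-q+q\Lambda)$ evaluated at $x_b$.
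Hence $\E_{P'}a_b^2\le q^2e/(1-q)\le4q^2$. As $\cB$ is determined by $(x,w)$,
the Cauchy--Schwarz inequality gives
\[
\E|\cA\cap\cB|=\E\sum_{b\in\cB}a_b
\le\sqrt{10^{-7}k}\,\sqrt{4kq^2}=2\sqrt{10^{-7}}\,s.
\]
By Markov's and Chebyshev's inequalities, we have $|\cA\cap\cB|\le s/8$ and
$|\cA|\le2s$ except with probability $0.006+o(1)$.

Condition on a transcript and a set $\cA$ satisfying these two bounds. A
transcript only fixes some coordinates, so the signs $\theta_b$, $b\in\cA$,
remain independent. Their means are at most $\beta$ in absolute value. If
$b\notin\cB$, the block contains an unread bit of mean $\beta$, and then
$|\E\theta_b|=\beta|\E y_b|\le\beta^2$. Thus, once $\beta\le1/16$, every address
$v$ satisfies
\[
\E\langle v,\theta\rangle\le s\beta/8+2s\beta^2\le s\beta/4.
\]
By Hoeffding's inequality, $v$ is marked with conditional probability at most
$e^{-s\beta^2/64}\le k^{-2}$. The transcript touches at most $D=o(k^2)$ cells,
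so a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p$ be the density of $P$ with respect to $\mu$. Put
$N(z)=\lfloor p(z)\rfloor$ and $N^*=\max_zN(z)$. Add strings
$u_1,\dots,u_{N^*}\in\{\pm1\}^\ell$ to the input, with $\ell$ so large that
$N^*2^{-\ell}\le1/k$, and define
\[
f(z,u)=1\iff u_j\text{ is all ones for some }j\le N(z).
\]
Since $N$ is non-decreasing, $f$ is monotone. Also $\Pr\{f=1\}\le1/k$, so $P^0$
is within distance $1/k$ of uniform.

To describe $P^1$, we use the following observation: if $0\le a\le b$, the
distributions with densities proportional to $a$ and $b$ are within distance
$1-\E a/\E b$. Let $X$ count the all-ones strings among $u_1,\dots,u_{N(z)}$,
and let $\nu$ have density proportional to $X$. Since
$\E_\mu[X-f]\le\E_\mu[X(X-1)]\le\E_\mu[X]/k$, the distribution $P^1$ is within
distance $1/k$ of $\nu$. To sample $\nu$, draw $z$ with density proportional to
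$N$, draw $u$ uniformly, and overwrite $u_j$ by ones for a uniform $j\le N(z)$.

Splitting according to the decision of the sketch, we have
\begin{align*}
1-\E_\mu N&\le\E_\mu\min\{p,1\}\le P(\text{reject})+4^{-k},\\
P(N<2^k)&\le P(\text{reject})+2^k4^{-k}.
\end{align*}
So under $\nu$ the law of $z$ is within distance $O(1/\log k)$ of $P$, which
proves (i). Moreover, $N(z)\ge2^k$ with probability $1-o(1)$. In that case a
truncation of size $D$ touches the overwritten string with probability at most
$D2^{-k}$. We may therefore omit the overwriting at a cost of $o(1)$. Then $u$
acts as a supply of coins, and Proposition~\ref{prop:dist} gives (ii).
\end{proof}

\section{Simulating one-pass sketches}\label{sec:onepass}

We now show that neither more rounds nor more elaborate matrices can improve the
exponent in Theorem~\ref{thm:lower}, as long as the sketch is one-pass.

\begin{theorem}[One-pass simulation]\label{thm:onepass}
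Let $T$ be a one-pass sketch with $k$ measurements, and let $0<\eps\le1/4$.
There is an adaptive truncation $T'$ of size
$O(\eps^{-2}k^{3/2}\log(k/\eps))$ such that $T'\succeq_\eps T$ for every
oppositely monotone pair.
\end{theorem}

Fix a positive integer $m$. We begin by putting each round in a standard form,
using a variant of the closure operation of~\cite{EGI}.

\begin{lemma}[Splitting; proof in Appendix~\ref{app}]\label{lem:split}
Every binary matrix with $k'$ rows has a set $J$ of columns with the following
property. If the other columns have rank $r$, then they contain $m$ disjoint
bases of their span, and $|J|+mr\le mk'$.
\end{lemma}

Apply this to $A_t$ to obtain $J_t$ and $r_t$. Let $A'_t$ consist of $r_t$
independent rows of $A_t$ restricted to $B_t\setminus J_t$, and put
$Y_t=A'_tZ_{B_t\setminus J_t}$. The outcome of round $t$ is a function of
$(Z_{J_t},Y_t)$, and every value of this pair comes from some input. Let $Q_t$
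be a union of $m$ disjoint information sets of $A'_t$, and let $\cC_t$ be the
row space of $A'_t$ restricted to $Q_t$. Then
\begin{equation}\label{eq:size}
\sum_t\big(|J_t|+|Q_t|\big)\le mk.
\end{equation}
The code $\cC_t$ projects injectively onto each information set. Consequently,
\begin{equation}\label{eq:strength}
\text{every $j$-dimensional subcode of $\cC_t$ has support of size at least }mj.
\end{equation}

\begin{lemma}[Counting~\cite{KPS}; proof in Appendix~\ref{app}]\label{lem:count}
For every integer $a\ge1$, at most $(2k)^a$ words of $\cC_t$ have weight at most
$am$.
\end{lemma}

We consider procedures of the following kind. In round $t$, the procedure picks
$R_t\subseteq Q_t$ using fresh coins, and reads $Z_{J_t\cup R_t}$. It may then
halt, depending on what it has seen. If it does not halt, it receives a string,
computes the outcome of the round, and continues as $T$ would. In the \emph{true
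run} this string is $Y_t$. In the \emph{simulated run} it is uniformly random.
By~\eqref{eq:size}, the simulated run is an adaptive truncation of size $mk$.

In the true run, let $E_t$ be the event that $Y_t$ is received. Let $\cF_t$ be
generated by the transcript just before that point, together with all
\emph{untouched} coordinates, meaning those outside $B_1\cup\dots\cup B_t$. The
earlier rounds depend only on earlier batches and on coins. Hence, if $Z$ has an
increasing law, so does $Z_{B_t\setminus(J_t\cup R_t)}$ given $\cF_t$. This
property and the next lemma are where we use the one-pass assumption.

\begin{lemma}[Cost of simulation]\label{lem:chain}
For any law of $Z$, the transcripts of the two runs satisfy
\[
\KL(\mathrm{true}\,\|\,\mathrm{simulated})
\le\sum_t\E\big[\one_{E_t}\Delta(Y_t\mid\cF_t)\big],
\]
where the expectation is taken in the true run.
\end{lemma}

\begin{proof}
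Let the state of a run be its transcript together with the untouched
coordinates. The two runs start with the same law of the state. Choosing $R_t$,
reading $Z_{J_t\cup R_t}$, discarding the rest of the batch and deciding whether
to halt apply the same kernel to both states. This does not increase their
divergence. By the chain rule, appending the received string increases it by
$\E[\one_{E_t}\Delta(Y_t\mid\cF_t)]$.
\end{proof}

The next proposition bounds the cost of one round in terms of single
coordinates. We omit the index $t$ and assume that $16$ divides $m$.

\begin{proposition}[Cost of one round]\label{prop:round}
Let $W\subseteq Q$ and $\beta>0$. Suppose that the coordinates of the batch
outside $W$ are fixed, and that $Z_W$ has an increasing law with means
$\eta_i\ge0$. Suppose also that every nonzero $c\in\cC$ satisfies
\[
|c\cap W|\ge|c|/8\qquad\text{and}\qquad\sum_{i\in c\cap W}\eta_i\le3\beta|c|.
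\]
Then
\[
\Delta(Y)\le\frac{16}m\sum_{i\in W}\big(48\beta\eta_i+\MI(Z_i;Y)\big).
\]
\end{proposition}

\begin{proof}
We first show that every information set $I\subseteq W$ satisfies
\begin{equation}\label{eq:key}
\Delta(Y)\le\sum_{i\in I}\big(\eta_i^2+\MI(Z_i;Y)\big).
\end{equation}
After an invertible change of rows, $Y=(Y_i)_{i\in I}$ with $Y_i=Z_i\chi_i$,
where $\chi_i$ is a parity of coordinates outside $I$. Both $\chi_i$ and
$Y_{-i}$ are functions of $Z_{-i}$, and $\E[Z_i\mid Z_{-i}]\ge0$. It follows
that $|\E[Y_i\mid Y_{-i}]|\le\E[Z_i\mid Y_{-i}]$, and so
\[
H(Y_i\mid Y_{-i})\ge H(Z_i\mid Y_{-i})\ge H(Z_i\mid Y)
\ge\ln2-\eta_i^2-\MI(Z_i;Y).
\]
The last step uses $\Delta(Z_i)\le\eta_i^2$. Since
$H(Y)\ge\sum_iH(Y_i\mid Y_{-i})$, this proves~\eqref{eq:key}.

Now let $W'=\{i\in W:\eta_i\le48\beta\}$. At most $|c|/16$ elements of $c\cap W$
lie outside $W'$, so $|c\cap W'|\ge|c|/16$ for every $c\in\cC$. Each coordinate
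in the support of a subcode belongs to exactly half of its words. By averaging
and~\eqref{eq:strength}, the support of a $j$-dimensional subcode therefore
meets $W'$ in at least $mj/16$ coordinates.

For $X\subseteq W'$, the subcode that vanishes on $X$ has dimension
$r-\rank X$. Hence $|W'\setminus X|\ge(m/16)(r-\rank X)$. By
Fact~\ref{fact:edmonds}, $W'$ contains $m/16$ disjoint information sets. Average
\eqref{eq:key} over them, and use $\eta_i^2\le48\beta\eta_i$ on $W'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onepass}]
Let $C$ be a large absolute constant. Put $L=\ln(2k/\eps)$ and
$\beta=\eps k^{-1/4}$. Let $m$ be the least multiple of $16$ that is at least
$CL/\beta^2$, and put $\lambda=\sqrt{2mkL}$. The size $mk$ is then as claimed.
Nonzero words have weight at least $m$. Grouping them by weight in
$[am,(a+1)m)$ and applying Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:union}
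\sum_{0\ne c\in\cC_t}e^{-\beta^2|c|/2}
\le\sum_{a\ge1}(2k)^{2a}e^{-aCL/2}\le e^{-CL/4}=:\xi.
\end{equation}

\textbf{The procedure.} Let $R_t$ be a uniformly random subset of $Q_t$, and let
$S_t=\sum_{j\le t}\sum_{i\in R_j}Z_i$. In round $t$, halt and answer $1$ if
\[
S_t>\lambda\qquad\text{or}\qquad
\sum_{i\in c\cap R_t}Z_i>\beta|c|\ \text{ for some }c\in\cC_t.
\]
Halt and answer $0$ if the same condition holds for $-Z$, tossing a coin if both
conditions hold. If the procedure never halts, answer by applying a given
decoder for $T$ to the computed outcomes. Let $T'$ be the simulated run.

We show that under each hypothesis the error probability of $T'$ exceeds that of
the decoder for $T$ by at most $\eps$. This implies $T'\succeq_\eps T$. Negating
all coordinates exchanges the two cases, so assume that $Z\sim P^1$.

\textbf{Halting with the wrong answer.} In the simulated run, each coordinate
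that is read has non-negative mean given the preceding transcript. By the
maximal form of the Azuma--Hoeffding inequality, some $S_t$ falls below
$-\lambda$ with probability at most $e^{-L}\le\eps/2$. The same inequality
and~\eqref{eq:union} show that the other condition for answering $0$ is ever met
with probability at most $k\xi\le\eps/4$.

A true run that never halts gives the same answer as $T$. By Pinsker's
inequality and Lemma~\ref{lem:chain}, it remains to prove
\begin{equation}\label{eq:goal}
\sum_t\E\big[\one_{E_t}\Delta(Y_t\mid\cF_t)\big]\le\eps^2/8.
\end{equation}
From now on we work in the true run.

\textbf{Revealing more coordinates.} Fix $t$ and omit it from the notation. Give
each $i\in Q$ an independent uniform label $U_i\in[0,1]$, and realize $R$ as
$\{i:U_i\le1/2\}$. For $\sigma\in[1/2,3/4]$, let $W=\{i\in Q:U_i>\sigma\}$. Let
$\cG_\sigma$ be generated by $\cF$, the set $W$, and $Z_{B\setminus W}$. Given
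$\cG_\sigma$, the law of $Z_W$ is increasing. Define
\[
\Psi(\sigma)=\E\big[\one_E\,\Delta(Y\mid\cG_\sigma)\big],\qquad
\alpha=\E\Big[\one_E\sum_{i\in Q\setminus R}Z_i\Big].
\]
The $t$-th term of~\eqref{eq:goal} is at most $\Psi(1/2)$, and $\Psi\le k$.

Given $\cG_{1/2}$, each element of $Q\setminus R$ stays in $W$ with probability
$2(1-\sigma)$, independently of the others and of $Z$. Revealing $Z_i$ raises
$\Delta(Y\mid\cG_\sigma)$ by $\MI(Z_i;Y\mid\cG_\sigma)$ on average.
Differentiating the product measure gives
\begin{equation}\label{eq:russo}
(1-\sigma)\Psi'(\sigma)
=\E\Big[\one_E\sum_{i\in W}\MI(Z_i;Y\mid\cG_\sigma)\Big].
\end{equation}
Likewise, with $\eta_i=\E[Z_i\mid\cG_\sigma]$,
\begin{equation}\label{eq:mean}
0\le\E\Big[\one_E\sum_{i\in W}\eta_i\Big]=2(1-\sigma)\alpha\le\alpha.
\end{equation}

\textbf{Applying Proposition~\ref{prop:round}.} Fix $\sigma$, and let $\Omega$
be the event that some nonzero $c\in\cC$ has $|c\cap W|<|c|/8$ or
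$\sum_{i\in c\cap W}Z_i>2\beta|c|$. Given $Z$ and the earlier rounds,
\[
\sum_{i\in c\cap W}Z_i-2(1-\sigma)\sum_{i\in c\cap R}Z_i
\]
is a sum of $|c|$ independent centred terms in $[-1,1]$. It exceeds $\beta|c|$
with probability at most $e^{-\beta^2|c|/2}$. Also, $|c\cap W|<|c|/8$ has
probability at most $e^{-|c|/32}\le e^{-\beta^2|c|/2}$. On $E$ we have
$\sum_{i\in c\cap R}Z_i\le\beta|c|$, because the procedure did not halt. Hence
$\Pr(E\cap\Omega)\le2\xi$ by~\eqref{eq:union}.

By Markov's inequality, the part of $E$ on which
$\Pr(\Omega\mid\cG_\sigma)>\beta$ has probability at most $2\xi/\beta$. There we
use $\Delta\le k$. On the rest of $E$, both hypotheses of
Proposition~\ref{prop:round} hold. Indeed, the first is determined by
$\cG_\sigma$ and holds with positive conditional probability. For the second,
$\sum_{i\in c\cap W}\eta_i\le2\beta|c|+|c|\Pr(\Omega\mid\cG_\sigma)\le3\beta|c|$.
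Together with~\eqref{eq:russo} and~\eqref{eq:mean}, the proposition gives
\[
\Psi(\sigma)\le\kappa+\frac{16}m\Psi'(\sigma),\qquad\text{where }
\kappa=\frac{768\beta}m\,\alpha+\frac{2k\xi}\beta.
\]
Thus $e^{-m\sigma/16}(\Psi(\sigma)-\kappa)$ is non-decreasing on $[1/2,3/4]$,
and so
\begin{equation}\label{eq:ode}
\Psi(1/2)\le\kappa+ke^{-m/64}.
\end{equation}

\textbf{Summing over rounds.} Draw $R_t$ for every round of $T$ on $Z$,
including those after the procedure halts, and let
\[
M_t=\sum_{j\le t}\Big(\sum_{i\in Q_j\setminus R_j}Z_i-\sum_{i\in R_j}Z_i\Big).
\]
Given $Z$, this is a martingale with total variance at most $mk$. By Doob's
inequality, $\E\max_t|M_t|\le2\sqrt{mk}\le\lambda$. Let $\tau$ be the last round
for which $E_\tau$ occurs, or $0$ if there is none. Then $S_\tau\le\lambda$, and
\[
\sum_t\alpha_t=\E[S_\tau+M_\tau]\le2\lambda.
\]
There are at most $k$ rounds. By~\eqref{eq:ode}, the left side
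of~\eqref{eq:goal} is at most
\[
\frac{1536\,\beta\lambda}{m}+k^2\Big(\frac{2\xi}\beta+e^{-m/64}\Big)
\le1536\sqrt{2/C}\,\eps^2+2e^{(3-C/4)L}+e^{(2-C/64)L}.
\]
Since $\eps^2\ge e^{-2L}$ and $L\ge2$, this is at most $\eps^2/8$ when $C$ is
large enough.
\end{proof}

\section{Simulating unrestricted sketches}\label{sec:quad}

When coordinates may be reused, we let the truncation depend on the hypotheses
and not on the sketch.

\begin{theorem}[Quadratic simulation]\label{thm:quad}
For every oppositely monotone pair and every $D\ge1$, there is a deterministic
adaptive truncation $G$ of size $D$ with the following property. For every $k$
and every adaptive sketch $T$ with $k$ measurements, $G\succeq_\eps T$ with
$\eps=k/\sqrt{2D}$.
\end{theorem}

We use the following version of the OSSS inequality for parity trees.

\begin{lemma}\label{lem:osss}
Let $(P^0,P^1)$ be oppositely monotone, and let
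$\delta=\max_i(\E_{P^1}Z_i-\E_{P^0}Z_i)$. The transcripts of an adaptive sketch
with $k$ measurements under $P^0$ and $P^1$ are within distance $k\delta/2$.
\end{lemma}

\begin{proof}
Let $\phi$ be any non-decreasing function with $\E_\mu\phi=0$ and
$\E_\mu[\phi Z_i]\le\delta$ for all $i$. The difference of the two densities is
such a function. We show by induction on $k$ that $\E_\mu[\phi g]\le k\delta/2$
for every $[0,1]$-valued function $g$ of the transcript. The case $k=0$ is
clear.

We may assume that the first measurement is $z_i\chi$, where $\chi$ does not
involve $z_i$. Substitute $z_i=\pm\chi$ in the two branches. This gives
functions $g_\pm$ of $z_{-i}$, each determined by $k-1$ adaptive measurements,
with
\[
g=\tfrac12(g_++g_-)+\tfrac12z_i\chi\,(g_+-g_-).
\]
Write $\phi=\phi_0+z_i\phi_1$, where $\phi_0$ and $\phi_1$ do not depend on
$z_i$. Then $\phi_0$ satisfies the same assumptions as $\phi$, while
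$\phi_1\ge0$ and $\E_\mu\phi_1\le\delta$. Hence
$\E_\mu[\phi g]\le\frac12\E_\mu[\phi_0(g_++g_-)]+\delta/2\le k\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
For a partial transcript $\rho$, put $\omega(\rho)=\sqrt{P^0(\rho)P^1(\rho)}$.
If $\omega(\rho)>0$, the two laws of the unread coordinates given $\rho$ are
oppositely monotone. Let $\delta(\rho)$ be the quantity in Lemma~\ref{lem:osss}
for this pair, and let $G$ read a coordinate that attains it. If
$\omega(\rho)=0$ or no coordinates remain, set $\delta(\rho)=0$ and let $G$
idle.

Two random signs whose means differ by $\delta$ have Bhattacharyya coefficient
at most $\sqrt{1-\delta^2/4}\le1-\delta^2/8$. So from one depth to the next,
$\sum_\rho\omega(\rho)$ decreases by at least
$\frac18\sum_\rho\omega(\rho)\delta(\rho)^2$. It starts at $1$ and remains
non-negative. Hence at some depth $t<D$ we have
$\sum_\rho\omega(\rho)\delta(\rho)^2\le8/D$, and therefore
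$\sum_\rho\omega(\rho)\delta(\rho)\le\sqrt{8/D}$.

Give the transcript $\rho$ at this depth to the decoder of $T$, which can only
reduce its error. With these coordinates fixed, $T$ is still an adaptive sketch
with $k$ measurements. Lemma~\ref{lem:osss} and the bound
$\min_h\pi_hP^h(\rho)\le\omega(\rho)/2$ give
\[
\err_\pi(T)\ge\sum_\rho\min_h\pi_hP^h(\rho)\Big(1-\frac{k\delta(\rho)}2\Big)
\ge\err_\pi(G)-\frac k4\sqrt{\frac8D}.\qedhere
\]
\end{proof}

\section{Evaluating unate functions}\label{sec:eval}

The function in Theorem~\ref{thm:lower} is rarely $1$. That theorem therefore
says nothing about the other criterion considered in~\cite{CGT}, the overall
error probability $\err_f(T)=\min_g\Pr\{g(T(Z))\ne f(Z)\}$ for uniform $Z$.
Under this criterion, one-pass and unrestricted sketches behave differently.

\begin{theorem}[Overall error probability]\label{thm:eval}\leavevmode
\begin{itemize}
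\item[(i)] For every one-pass sketch $T$ with $k$ measurements and every integer
$m\ge2$, there is an adaptive truncation $T'$ of size $mk$ such that
$\err_f(T')\le\err_f(T)+1/\sqrt m$ for all unate $f$.
\item[(ii)] For all $C,\eps>0$, there are a monotone function $F$ and an integer
$K$ such that some adaptive sketch with $K$ measurements has $\err_F\le\eps$,
while every adaptive truncation of size $CK$ has $\err_F\ge1/3$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Upper bound in (i).} Let $T'$ be the simulated run of
Section~\ref{sec:onepass}, with $R_t=\varnothing$ and no halting. We may assume
that $f$ is monotone and non-constant. Let $\pi_h=\Pr\{f=h\}$, and consider the
true run under the law $P^h$ of $Z$ given $f(Z)=h$.

Given $\cF_t$, apply Fact~\ref{fact:cgt} with the uniform distribution as the
other hypothesis. It shows that
$\Delta(Y_t\mid\cF_t)\le\Delta(Z_I\mid\cF_t)$ for each information set $I$ of
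$A'_t$. Summing over $m$ disjoint information sets, and using subadditivity of
entropy, gives
\[
m\,\Delta(Y_t\mid\cF_t)\le\Delta(Z_{B_t\setminus J_t}\mid\cF_t).
\]
Let $\Phi_t$ be the divergence of the law of the state after round $t$ under
$P^h$ from its law under $\mu$, with the state as in Lemma~\ref{lem:chain}.
Round $t$ replaces $Z_{B_t\setminus J_t}$ by $Y_t$, and under $\mu$ both are
uniform given $\cF_t$. By the chain rule,
\[
\Phi_{t-1}-\Phi_t\ge(m-1)\,\E\big[\one_{E_t}\Delta(Y_t\mid\cF_t)\big].
\]
Since $\Phi_0=\ln(1/\pi_h)$, Lemma~\ref{lem:chain} bounds the divergence between
the two runs by $\ln(1/\pi_h)/(m-1)$. By Pinsker's and Jensen's inequalities,
the error probability increases by at most
\[
\sum_h\pi_h\sqrt{\frac{\ln(1/\pi_h)}{2(m-1)}}
\le\sqrt{\frac{\ln2}{2(m-1)}}\le\frac1{\sqrt m}.
\]

\textbf{Separation in (ii).} Take $f$ and $D$ from the proof of
Theorem~\ref{thm:lower}, with $k$ large. Let $\gamma=\Pr\{f=1\}\le1/k$, and let
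$F$ be the OR of $M=\lceil1/\gamma\rceil$ copies of $f$ on disjoint inputs.

Run the two-round sketch on every copy. Whenever it accepts, evaluate that copy
exactly: read all of $z$, and then read each of $u_1,\dots,u_{N(z)}$ up to its
first $-1$. Answer $1$ if a copy with $f=1$ is found. A uniform copy is accepted
with probability $4^{-k}$, the vector $z$ has fewer than $4^k$ coordinates, and
$\E_\mu N\le1$. The expected cost is thus at most $3k+3$ per copy. An error
requires some copy with $f=1$ to be rejected, which has probability
$M\gamma\cdot O(1/\log k)=O(1/\log k)$. Stopping after
$K=\lceil4kM\ln k\rceil$ measurements adds at most $1/\ln k$ to the error, by
Markov's inequality.

Now take any adaptive truncation of size $MD/100$, with a decoder. Let $\nu_0$
draw every copy from $P^0$. Let $\nu_j$ draw copy $j$ from $P^1$ and the others
from $P^0$. Under $\nu_0$, let $a$ be the probability of answering $1$, and let
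$b_j$ be the probability of making more than $D$ reads in copy $j$. The average
of the $b_j$ is at most $0.01$.

Consider the event that the answer is $0$ and that at most $D$ reads are made in
copy $j$. If the other copies are treated as coins, this event is decided by an
adaptive truncation of size $D$ on copy $j$. Theorem~\ref{thm:lower}(ii)
therefore gives $\nu_j(\text{answer }0)\ge1-a-b_j-0.03$.

For a uniform input, the probabilities that no copy and that exactly one copy
has $f=1$ both tend to $1/e>0.36$. The error probability is thus at least
$0.36\,(a+0.96-a)>1/3$. Finally, $MD/(100K)=\Omega(\sqrt k/\log^2k)$, which
exceeds $C$ for large $k$.
\end{proof}

The sketch in (ii) uses each coordinate in at most two rounds. A single reuse is
thus enough to rule out the constant-factor simulation in (i).

\appendix
\section{Appendix: Proofs of the lemmas on linear codes}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
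Choose $J$ to minimize $|J|+m\rank(J^c)$, and let $r=\rank(J^c)$. Comparing with
the empty set gives $|J|+mr\le mk'$. For $X\subseteq J^c$, comparing with $X^c$
gives $|J^c\setminus X|+m\rank X\ge mr$. Now apply Fact~\ref{fact:edmonds} in
the span of the columns in $J^c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We recall the contraction argument of~\cite{KPS}. Let $r\le k$ be the dimension
of the code. The claim is trivial if $a\ge r$. Otherwise, repeatedly choose a
uniform coordinate in the support of the current subcode and keep only the words
that vanish there, until the dimension is $a$. By~\eqref{eq:strength}, a word of
weight at most $am$ survives the step at dimension $j$ with probability at least
$1-a/j$. It therefore survives all steps with probability at least
\[
\prod_{j=a+1}^r\Big(1-\frac aj\Big)=\binom ra^{-1}.
\]
Exactly $2^a$ words survive, so there are at most $2^a\binom ra\le(2k)^a$ words
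of weight at most $am$.
\end{proof}

\end{document}
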